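\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,algorithmic}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Reg}{\operatorname{G-Regret}^F}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\vol}{\operatorname{vol}}

\begin{document}
\title{Optimal Forgetting-Factor Regret for Online Zero-Sum Games with a Low-Dimensional Player}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks whether a moving Nash equilibrium (NE) is easier to track when one of the two players has few variables. We consider strongly convex-strongly concave online games with one gradient per round. The known forgetting-factor regret bound charges the variation of the NE with a coefficient of order $\chi^2$, where $\chi$ is the ratio of the coupling constant to the strong convexity constant. We show that if one player has $m\ge3$ variables and the other has arbitrarily many, then the optimal coefficient for deterministic algorithms is
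\[
\chi^{\,2-4/(m^2+4m+1)},
\]
up to logarithmic factors and constants depending on $m$ and on the players' own condition number. The upper bound combines cutting planes with the observation that a large gradient of one player excludes a ball of strategies of the other. The lower bound uses quadratic games whose equilibria are hidden in a thin spherical shell. For $m=1$ and $m=2$, we place the exponent in $[4/3,5/3]$ and $[22/13,7/4]$, respectively.
\end{abstract}

\begin{IEEEkeywords}
Online zero-sum games, forgetting-factor regret, Nash equilibrium tracking, oracle complexity, lower bounds.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{I}{n} an online zero-sum game, two players choose $x_t\in\X\subset\R^n$ and $y_t\in\Y\subset\R^m$ against a sequence of convex-concave payoffs $f_t$. They aim to stay near the current Nash equilibrium (NE) $(x_t^*,y_t^*)$. Several regrets have been studied for this problem \cite{roy,zhang,vyas}. Extending a notion from online convex optimization \cite{lzy}, Liu, Yan, Mei and Zhao \cite{source} proposed the forgetting-factor regret
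\begin{align}
\Reg_T\triangleq\sum_{t=1}^T\rho^{T-t}\big(f_t(x_t,y_t^*)-f_t(x_t^*,y_t)\big),\qquad \rho\in(0,1).
\end{align}

Their bound for gradient descent-ascent \cite[Theorem 1]{source} restricts only the motion of the NE. The payoff may otherwise change completely between rounds. Let $\mu$, $L$ and $L_\times$ be the strong convexity, smoothness and coupling constants, and put $\kappa=L/\mu$ and $\chi=L_\times/\mu$. If the strategy sets have diameter $D$ and the NE has path length at most $P$, where $P\ge D$, then summing that bound gives
\begin{align}
\sum_{t=1}^T\Reg_t=O\Big(\chi^2\,\frac{\mu DP}{1-\rho}\Big)\label{eq:known}
\end{align}
for fixed $\kappa$ and $\chi\ge1$. The coefficient $\chi^2$ comes from the one-step contraction factor, which was derived and shown to be sharp for fixed games in \cite{zamani}. The tracking theory of \cite{hadiji} also proceeds from such one-step contractions.

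The usual ways of improving on $\chi^2$ do not apply here. The extragradient and optimistic methods reach order $\chi$ by comparing gradients of the same payoff \cite{mokhtari}. The accelerated tracking method of \cite{madden} likewise returns to an old function. If each gradient is related only to the solution, through a secant inequality and a norm bound, then gradient descent is optimal in high dimension \cite{guille}. Cutting-plane methods tolerate changing payoffs, but even their optimal guarantees grow with the total dimension \cite{gupta}. Methods for saddle problems with one small block \cite{gladin} run an inner solver on a fixed payoff. To our knowledge, no coefficient better than $\chi^2$ was known uniformly in $n$, for any $m$.

{\em Example:} Let $m=1$, ignore the constraints, and consider
\[
f_t(x,y)=\tfrac12\|x-x^*\|^2+(y-y^*)\langle B_t,x-x^*\rangle-\tfrac12(y-y^*)^2,\qquad \|B_t\|\le\chi .
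\]
If $B_t=\chi(x_t-x^*)/\|x_t-x^*\|$, a descent-ascent step of any length retains at least the fraction $\chi^2/(1+\chi^2)$ of the squared error. Yet a single gradient taken at $y=y^*$ reveals $x^*$, whatever $B_t$ is. Conversely, a large $\|\nabla_xf_t(x,y)\|$ at a bounded $x$ certifies that $y$ is not close to $y^*$. Such a certificate removes only a small ball, which matters only when $m$ is small.

A small $m$ arises, for instance, when $y$ holds the multipliers of a few constraints. This leads to two questions:
\begin{itemize}
\item[(i)] can a small $m$ lower the coefficient in \eqref{eq:known} for every $n$, and
\item[(ii)] what is the best coefficient as a function of $m$?
\end{itemize}
Define
\begin{align}
\gamma_m\triangleq2-\frac{4}{m^2+4m+1},\qquad
\bar\gamma_m\triangleq\max\Big\{\gamma_m,\,2-\frac1{m+2}\Big\}.
\end{align}
Our contributions are the following.
\begin{itemize}
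\item We construct an algorithm with one gradient per round whose coefficient is $O(\chi^{\bar\gamma_m}\log^5\chi)$ for every $n$. It needs no knowledge of the NE variation, and its regret bound holds at every terminal time.
\item We prove that every deterministic algorithm has coefficient $\Omega(\chi^{\gamma_m})$ when $\kappa>1$ and $n\ge\chi^2$.
\item The exponents agree for all $m\ge3$, where they equal $20/11,\ 62/33,\ 44/23,\dots$. Hence \eqref{eq:known} can be improved by a power of $\chi$ for every fixed $m$, while its exponent is optimal in the limit $m\to\infty$. For $m=1,2$ a gap remains.
\end{itemize}

The proofs draw on resisting oracles \cite{ny}, accuracy certificates for cutting planes \cite{nor}, exponential weights \cite{lw}, and gradient descent against a moving comparator \cite{zink}. Our geometric lemma uses zonoid trimmed regions \cite{km}, the covering argument behind Dudley's approximation of convex bodies \cite{dudley}, and outlier removal in the spirit of \cite{dv}.

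Section II formulates the problem. Section III presents the algorithm, Section IV gives the lower bound, and Section V concludes. All proofs are in the appendices.

{\em Notation.} $\|\cdot\|$ is the Euclidean or operator norm, $\B$ is the closed unit ball of the space in question, and $\mathcal P_S$ is the projection onto $S$. We write $u_\pm=\max\{\pm u,0\}$. A vector $g\in\R^n\times\R^m$ has components $g^x,g^y$. Positive constants $c,C,c_0,C_1,\dots$ depend only on $m$ and $\kappa$, and unnumbered ones may change from line to line. Throughout, $\chi$ exceeds a sufficiently large constant $\chi_0(m,\kappa)\ge\kappa$, and $\Lambda\triangleq\lceil\log_2\chi\rceil$.

\section{Problem Formulation}
Write $z=(x,y)$ and $F_t\triangleq(\nabla_xf_t,-\nabla_yf_t)$.

\begin{assumption}\label{as:f}
Each $f_t$ is differentiable on $\R^n\times\R^m$, $\mu$-strongly convex in $x$ and $\mu$-strongly concave in $y$. Each partial gradient is $L$-Lipschitz in its own variable and $L_\times$-Lipschitz in the other variable.
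\end{assumption}

\begin{assumption}\label{as:set}
The sets $\X,\Y$ are compact and convex, and the NE $z_t^*=(x_t^*,y_t^*)$ lies in the interior of $\X\times\Y$.
\end{assumption}

These are the hypotheses of \cite[Theorem 1]{source}, except that we require Assumption \ref{as:f} on the whole space. The NE variation is $V_t\triangleq\|z_t^*-z_{t-1}^*\|$, and the path length over a time interval is the sum of the $V_t$ within it.

\begin{definition}\label{def:alg}
In round $t=0,1,\dots$, a \emph{first-order online algorithm} chooses a play $z_t\in\X\times\Y$ and one query $\hat z_t=(\hat x_t,\hat y_t)\in\R^n\times\R^m$ as deterministic functions of its past observations. It then observes $f_t(\hat z_t)$ and $g_t=F_t(\hat z_t)$.
\end{definition}

The two first-order methods of \cite{source} are of this type, with $\hat z_t=z_t$. Our algorithm uses the parameters
\begin{align}
s=\chi^{\bar\gamma_m-2},\quad \delta=s^{(m+3)/2},\quad N=\chi^2s^2,\quad \lambda=\frac s\delta,\quad p=\frac\lambda N,\quad A=400\kappa+1.
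\end{align}
They satisfy
\begin{align}
\chi\delta^2\ge s,\qquad ps^2\le\delta^m,\qquad p\le s^{2m}.\label{eq:par}
\end{align}
The first two inequalities restate $\bar\gamma_m\ge2-1/(m+2)$ and $\bar\gamma_m\ge\gamma_m$. The third follows from the first if $m\le3$ and from the second if $m\ge3$. Also $\delta\le s^2$, $\chi\delta\ge1/s$ and $N\ge\chi$.

Two lemmas underlie the analysis. The first records what one gradient says about the NE.

\begin{lemma}\label{lem:grad}
Under Assumptions \ref{as:f} and \ref{as:set}, let $e=z-z_t^*$. Then
\begin{gather}
\tfrac\mu2\|e\|^2\le f_t(x,y_t^*)-f_t(x_t^*,y)\le\tfrac L2\|e\|^2,\label{eq:gap}\\
\mu\|e\|^2\le\langle F_t(z),e\rangle\le L\|e\|^2,\label{eq:cut}\\
\|F_t^x(z)\|\le L\|e^x\|+L_\times\|e^y\|,\qquad \|F_t(z)\|\le(L+L_\times)\|e\|.\label{eq:norm}
\end{gather}
\end{lemma}

The second lemma selects the query. Given a distribution of candidates for $y^*$, it finds a point that has many candidates nearby and is also a weighted mean of many candidates. The first property makes a large gradient informative, and the second makes a small gradient informative.

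\begin{lemma}\label{lem:geo}
Let $\pi$ be a probability measure on $3\B\subset\R^m$ with density at most $1/\vol(\delta\B)$. There exist a compact convex set $S\subset3\B$, a point $y\in S$, a radius $d\ge\delta$ and a function $h$ vanishing outside $S$ such that:
\begin{itemize}
\item[(a)] $\pi(y+d\B)\ge cp/\Lambda$;
\item[(b)] $\int h\,d\pi=1$, $\int h(\eta)\eta\,d\pi(\eta)=y$, $\int h_-\,d\pi\le s^2/(128A)$, and $\|h\|_\infty\le C\Lambda s^4/d^2$;
\item[(c)] every affine function $\psi$ satisfies $\pi\{|\psi|\ge c_0\max_S|\psi|\}\ge c/\Lambda$, where $c_0\le1/2$.
\end{itemize}
\end{lemma}
{\it Proof of Lemmas \ref{lem:grad} and \ref{lem:geo}:} See Appendix \ref{app:B}.

\section{A Search-Based Online Algorithm}
The algorithm repeatedly halves a ball around the NE. To \emph{work at} $(\bar z,R)$ means to replace $f_t$ by $f_t(\bar z+R\,\cdot)/(\mu R^2)$. The ball $\bar z+R\B$ then becomes $\B$, and $(\mu,L,L_\times)$ becomes $(1,\kappa,\chi)$. Algorithms \ref{alg:refine} and \ref{alg:select} are stated in these coordinates. Fix a $\delta/2$-net $\mathcal N\subset2\B$ of the ball $2\B\subset\R^m$ with $|\mathcal N|\le C\delta^{-m}$. Set $C_1=8/c_0$, and let $C_2,C_3,C_4$ be sufficiently large.

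\subsection{Refining a List of Candidates}
Algorithm \ref{alg:refine} receives a list $\mathcal L\subset2\B\subset\R^n$ containing a point within $r\in[s,2]$ of $x^*$. It returns a list containing a point within $r/2$ of $x^*$, without identifying that point.

The procedure takes $K=\lceil C_3N\Lambda^2\rceil$ steps. An \emph{expert} $i$ consists of an anchor $o_i\in\mathcal L$ and a sequence $\eta_{i,1},\dots,\eta_{i,K}\in\mathcal N$ that changes value at most $\lambda$ times. The sequence is a guess of the path of $y^*$. Each expert also maintains an estimate $\xi_i$ of $x^*$. All expectations below are computed exactly, so the procedure is deterministic.

\begin{algorithm}[htbp]
\caption{$\mathrm{Refine}(\mathcal L,r)$}\label{alg:refine}
\begin{algorithmic}[1]
\STATE {\bf Initialization:} Set $v=rs/32$. Give every expert weight $1$ and set $\xi_i=o_i$.
\FOR{$k=1,\dots,K$}
\STATE Write $\eta_i=\eta_{i,k}$. Let $i$ be distributed in proportion to the weights, and let $\tilde\eta$ be uniform on $\eta_i+\delta\B$. Apply Lemma \ref{lem:geo} to the law of $\tilde\eta$ to obtain $S,y,d,h$. Set
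\[
x=\E[h(\tilde\eta)\xi_i],\qquad G=(C_1+5)\chi d,\qquad \alpha=v/G^2.
\]
\STATE For $\lceil C_2\Lambda\rceil$ rounds, query $(x,\hat y_t)$, with $\hat y_t$ given by the centroid rule of Lemma \ref{lem:cert} on $B_0=y+C_1\delta\B$.
\IF{$\|g_t^x\|>G$ in one of these rounds}
\STATE Set $\ell_i=1$ if $\|\eta_i-y\|\le2d$, and $\ell_i=0$ otherwise.
\ELSE
\STATE Let $\phi(z)=\sum_tw_t\langle g_t,\hat z_t-z\rangle$ and $\bar g=\sum_tw_tg_t$, where the convex weights $w_t$ over these rounds minimize $\max_{\eta\in B_0}\phi(x,\eta)$. Set
\[
v_i=\big(\dist(\phi(\xi_i,\eta_i),[v,A])-\delta\|\bar g^y\|\big)_+,\qquad \ell_i=\lambda\alpha r^{-2}\min\{v_i,G\}.
\]
\STATE If $v_i>0$, replace $\xi_i$ by $\mathcal P_{o_i+r\B}(\xi_i-\sigma_i\alpha\bar g^x)$, where $\sigma_i=1$ if $\phi(\xi_i,\eta_i)<v$ and $\sigma_i=-1$ otherwise.
\ENDIF
\STATE Multiply the weight of each expert $i$ by $e^{-\ell_i}$.
\ENDFOR
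\RETURN the projections onto $2\B$ of the $K$ points $x$.
\end{algorithmic}
\end{algorithm}

\subsection{Selecting a Candidate}
Once some listed point is within $s$ of $x^*$, gradient descent has only a distance of order $s$ to cover. Algorithm \ref{alg:select} therefore locates the NE to constant accuracy in $O(\chi^2s^2\Lambda)$ rounds.

\begin{algorithm}[htbp]
\caption{$\mathrm{Select}(\mathcal L)$}\label{alg:select}
\begin{algorithmic}[1]
\STATE {\bf Initialization:} Set $\epsilon=10^{-7}$. For each anchor $o_i\in\mathcal L\times\mathcal N$, set $\zeta_i=o_i$ with weight $1$.
\FOR{$K'=\lceil C_4N\Lambda\rceil$ rounds}
\STATE Query the weighted mean $\hat z_t$ of the $\zeta_i$, and set $v_i=(1-\langle g_t,\hat z_t-\zeta_i\rangle)_+$.
\STATE If $v_i>0$, replace $\zeta_i$ by $\mathcal P_{o_i+2s\B}(\zeta_i-\epsilon\chi^{-2}g_t)$ and multiply its weight by $e^{-\epsilon v_i/\chi}$.
\ENDFOR
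\RETURN the average of the queries.
\end{algorithmic}
\end{algorithm}

\subsection{Tracking the Equilibrium}
A \emph{window} starts from $\mathcal L=\{0\}$, applies Refine for $r=2,1,\frac12,\dots$ as long as $r\ge s$, and then outputs $\mathrm{Select}(\mathcal L)$. It lasts at most $CN\Lambda^4$ rounds. A window may fail if the NE moves too much during it, so Algorithm \ref{alg:main} takes a vote among windows.

\begin{algorithm}[htbp]
\caption{Search-Based Online Tracking}\label{alg:main}
\begin{algorithmic}[1]
\STATE {\bf Initialization:} Set $\bar z=z_0\in\X\times\Y$.
\FOR{each epoch}
\STATE Fix the present value of $\bar z$ as the play for the whole epoch. Query it and set $R=\|g_t\|/\mu$. If $R=0$, wait for the end of the epoch.
\FOR{$\Lambda+2$ stages}
\STATE Work at $(\bar z,R)$ and run $\lceil1/s\rceil$ windows.
\STATE Take an output that is within $1/5$ of more than half of the outputs, or take $0$ if there is none. Let $\zeta$ be its projection onto $\B$.
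\STATE Replace $(\bar z,R)$ by $(\bar z+R\zeta,R/2)$.
\ENDFOR
\STATE Project $\bar z$ onto $\X\times\Y$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

All epochs have the same length $\tau\le CN\Lambda^5/s=C\chi^{\bar\gamma_m}\Lambda^5$.

\begin{theorem}\label{thm:upper}
Suppose Assumptions \ref{as:f} and \ref{as:set} hold, and let $\beta=2^{-1/\tau}$. For every $n$ and $t$, Algorithm \ref{alg:main} satisfies
\begin{align}
\|z_t-z_t^*\|\le E_t\triangleq2\beta^t\|z_0-z_0^*\|+244\sum_{i=1}^t\beta^{t-i}V_i.\label{eq:upper}
\end{align}
Consequently $\Reg_T\le\frac L2\sum_{t=1}^T\rho^{T-t}E_t^2$ for every $T$, and this bound tends to zero whenever $V_t$ does.
\end{theorem}
{\it Proof:} See Appendix \ref{app:C}.

\begin{remark}
Theorem \ref{thm:upper} concerns the information carried by gradients. The number of experts is independent of $n$ but exponential in a power of $\chi$, so the algorithm is not practical. Its queries may differ from its plays and may leave $\X\times\Y$. The lower bound below allows the same freedom.
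\end{remark}

\section{A Lower Bound for First-Order Online Algorithms}

\begin{theorem}\label{thm:lower}
Let $m\ge1$, $\kappa>1$ and $n\ge\chi^2$, and let $\X\times\Y$ contain $2R\B$ for some $R>0$. For every first-order online algorithm and every $T\ge1$, there are quadratic payoffs satisfying Assumptions \ref{as:f} and \ref{as:set} such that
\begin{align}
\sum_{t=1}^TV_t\le\frac{CRT}{\chi^{\gamma_m}},\qquad \sum_{t=1}^T\|z_t-z_t^*\|\ge\frac{RT}2.
\end{align}
\end{theorem}

\begin{corollary}\label{cor}
Let $\kappa>1$ and $n\ge\chi^2$, and let $\X,\Y$ be balls of diameter $D$. Let $\mathcal R$ be the minimax value of $\sum_{t=1}^T\Reg_t$, over first-order online algorithms and over payoffs satisfying Assumptions \ref{as:f} and \ref{as:set} with $\sum_{t=1}^TV_t\le P$. If $P\ge D$ and $T\ge\chi^2P/D+1/(1-\rho)$, then
\begin{align}
c\,\chi^{\gamma_m}\le\frac{(1-\rho)\mathcal R}{\mu DP}\le C\chi^{\bar\gamma_m}\log^5\chi .
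\end{align}
For $m\ge3$, both exponents equal $2-4/(m^2+4m+1)$.
\end{corollary}
{\it Proof of Theorem \ref{thm:lower} and Corollary \ref{cor}:} See Appendix \ref{app:D}.

\begin{remark}
The exponent can be read from the hard instance. There $y^*$ is hidden in a shell of radius $1$ and thickness $s^2$, and $x^*$ moves on a sphere of radius $2s$. Staying consistent with a query away from the shell costs path length of order $1/(\chi^2s)$. A query in the shell costs $s^3/(\chi\delta)^2$ for a fraction $s^{m-1}$ of the candidates. It also forces a fraction $\delta^m/s^2$ of them to step aside by $\delta$. Equating the three average costs gives $\delta=s^{(m+3)/2}$ and $\chi^2s=\chi^{\gamma_m}$.
\end{remark}

\section{Conclusion}
With one gradient per round, the dimension of the smaller player controls the cost of NE variation, however large the other player is. For $m\ge3$ we have determined this cost up to logarithmic factors. The exact exponents for $m=1,2$ remain open. It is also open whether the optimal rate can be attained in polynomial time, and how it changes under randomization or under a uniform bound on each $V_t$.

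\appendices
\setcounter{lemma}{0}
\renewcommand{\thelemma}{A\arabic{lemma}}
\section{Auxiliary Lemmas}

\begin{lemma}\label{lem:convex}
Let $\K\subset\R^m$ be nonempty, compact and convex.
\begin{itemize}
\item[(a)] If $\K$ has interior points, then a halfspace whose boundary passes through its centroid contains at most the fraction $1-1/e$ of its volume \cite{grunbaum}. Moreover, $\B\subset\K\subset m\B$ in suitable affine coordinates \cite{john}.
\item[(b)] If $\K\subset(m+1)\B$ and $0<\theta\le1$, then $\partial\K$ is covered by $C\theta^{1-m}$ sets of diameter at most $\theta$.
\end{itemize}
\end{lemma}
Part (b) holds because the nonexpansive map $\mathcal P_\K$ sends the sphere of radius $m+2$ onto $\partial\K$.

\begin{lemma}[cf.\ \cite{nor}]\label{lem:cert}
Let $B_0\subset\R^m$ be a ball of radius at most $1$. For $t=1,\dots,k$, let $\hat y_t$ be the centroid of $B_{t-1}$, let $g_t^y$ be any vector, and let $B_t=\{\eta\in B_{t-1}:\langle g_t^y,\hat y_t-\eta\rangle\ge0\}$. Then some convex weights satisfy
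\[
\max_{\eta\in B_0}\sum_tw_t\langle g_t^y,\hat y_t-\eta\rangle\le2(2/3)^{k/m}\max_t\|g_t^y\|.
\]
\end{lemma}
{\it Proof:} We may assume that all $g_t^y$ are nonzero. Let $b=(2/3)^{k/m}$ and $\eta\in B_0$. By Lemma \ref{lem:convex}(a), the set $(1-b)\eta+bB_0$ has larger volume than $B_k$. Some point within $2b$ of $\eta$ is therefore cut off, so $\min_t\langle g_t^y,\hat y_t-\eta\rangle\le2b\max_t\|g_t^y\|$. The minimax theorem gives the weights.\hfill$\blacksquare$

\begin{lemma}\label{lem:real}
Let $\mu=1$ and $e=\hat z-z^*=(a,b)$ with $a,b\ne0$. Suppose $g=\theta e+w$, where $\theta\in[1,\kappa]$, $\langle w,e\rangle=0$, $\|w^x\|\le\chi\|b\|/2$ and $\|w^y\|\le\chi\|a\|/2$. Then some quadratic $f$ satisfying Assumption \ref{as:f} has saddle point $z^*$, value $f(\hat z)=0$ and $F(\hat z)=g$.
\end{lemma}
{\it Proof:} Let $w^\perp$ be the component of $w^y$ orthogonal to $b$, and set
\[
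B=\frac{w^xb^\top}{\|b\|^2}-\frac{a(w^\perp)^\top}{\|a\|^2}.
\]
Then $\|B\|\le\chi$, $Bb=w^x$ and $B^\top a=-w^y$. Take $\frac\theta2\|x-x^*\|^2+(x-x^*)^\top B(y-y^*)-\frac\theta2\|y-y^*\|^2$ plus a constant.\hfill$\blacksquare$

\section{Proofs of Lemmas in Section II}\label{app:B}
{\it Proof of Lemma \ref{lem:grad}:} Since $F_t(z_t^*)=0$, inequalities \eqref{eq:gap} and \eqref{eq:norm} follow directly from Assumption \ref{as:f}. Expand $f_t(\cdot,y)$ at $x$ and $f_t(x,\cdot)$ at $y$. This shows that $\langle F_t(z),e\rangle$ exceeds the gap in \eqref{eq:gap} by an amount between $\frac\mu2\|e\|^2$ and $\frac L2\|e\|^2$, which gives \eqref{eq:cut}.\hfill$\blacksquare$

{\it Proof of Lemma \ref{lem:geo}:}

{\it Step 1: the set $S$.} Let $J=m(\Lambda+2)+1$. For $0\le k\le J$, let $W_k$ be the infimum of the volumes of compact convex subsets of $3\B$ with mass at least $1-k/(2J)$. The density bound and $\delta\ge1/\chi$ give $W_0/W_J\le2(3/\delta)^m\le2^J$. Hence $W_k\le2W_{k+1}$ for some $k<J$.

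Choose $S$ with mass at least $1-k/(2J)$ and volume at most $2W_k$. Every compact convex subset of $S$ with volume below $\vol(S)/4$ then omits more than $1/(2J)$ of the mass in $S$.

Pass to affine coordinates in which $\B\subset S\subset m\B$. The map back to the original coordinates is $3$-Lipschitz, because the original $S$ lies in $3\B$. A slab of sufficiently small width $b_0=b_0(m)\le1$ meets $m\B$ in volume below $\vol(\B)/4$. Replacing $\pi$ by its restriction to $S$, which has mass at least $1/2$, we obtain:
\begin{align}
\text{every closed slab of width at most $b_0$ omits mass greater than $1/(2J)$.}\label{eq:slab}
\end{align}

To prove (c), let $M=\max_S|\psi|$ and $c_0=b_0/(8m)$. If $|\psi|\ge M/2$ on $S$, there is nothing to show. Otherwise $\|\nabla\psi\|\ge M/(4m)$, so $\{|\psi|\le c_0M\}$ is a slab of width at most $b_0$ and \eqref{eq:slab} applies.

{\it Step 2: trimmed regions.} For $0<q\le1/(4J)$, define
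\[
\K(q)=\Big\{\int h(\eta)\eta\,d\pi:\ 0\le h\le1/q,\ \int h\,d\pi=1\Big\}.
\]
This is a nonempty compact convex subset of $S$, and it grows as $q$ decreases. An open halfspace disjoint from $\K(q)$ has mass below $q$, since otherwise its barycenter would lie in $\K(q)$. By \eqref{eq:slab}, $\K(q)$ therefore has width greater than $b_0$ in every direction. Hence
\begin{align}
\K(q)-\K(q)\supset b_0\B.\label{eq:diff}
\end{align}

We claim that, for $0<\theta\le1$,
\begin{align}
\pi\{\eta:\dist(\eta,\K(q))>\theta\}\le Cq\,\theta^{-(m-1)/2}.\label{eq:cover}
\end{align}
Write such a point as $\eta=a+tu$, where $a=\mathcal P_{\K(q)}(\eta)$, $\|u\|=1$ and $t>\theta$. Then $a+u\in\partial(\K(q)+\B)$. By Lemma \ref{lem:convex}(b), these points fall into $C\theta^{-(m-1)/2}$ groups within which $a+u$ varies by at most $\sqrt\theta$.

Take two points of one group. Since $\langle u-u',a-a'\rangle\ge0$, we have $\|a-a'\|^2+\|u-u'\|^2\le\theta$. Together with $\langle u',a'-a\rangle\ge0$, this gives
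\[
\langle u,\eta'-a\rangle\ge t'\langle u,u'\rangle+\langle u-u',a'-a\rangle>\theta/2-\theta/2=0.
\]
Each group thus lies in an open halfspace disjoint from $\K(q)$, which proves \eqref{eq:cover}.

{\it Step 3: the point $y$.} Let $\varepsilon=s^2/(128A)$. Let $\theta_j=2^{-j}$ for $0\le j\le j_*$, where $j_*\le C\Lambda$ is the first index with $\theta_{j_*}\le b_0\varepsilon$. Put
\[
q_j=c\,\theta_j^{(m-1)/2}/\Lambda,\qquad \K_j=\K(q_j).
\]
For small $c$, inequality \eqref{eq:cover} shows that the set $Q$ of points of $S$ lying within $\theta_j$ of $\K_j$ for every $j$ has mass at least $1/4$. Assign each point of $Q$ to the first $j$ for which $\K_j$ contains it, or to $j_*$ if there is none. Some class $Q_j$ has mass at least $c/\Lambda$.

If $j\ge1$, then $Q_j$ lies outside $\K_{j-1}$ and within $2\theta_j$ of its boundary. So $Q_j$ is covered by $C\theta_j^{1-m}$ balls of radius $\theta_j$, and this also holds for $j=0$. Let $d_j=(p\theta_j)^{1/m}$. By \eqref{eq:par}, $d_j\le s^2\le C\theta_j$. Thus $Q_j$ is covered by $C\theta_j/d_j^m=C/p$ sets of diameter $d_j$. One of them meets $Q_j$ in mass at least $cp/\Lambda$. Take $y$ in this intersection and $d=\max\{\delta,3d_j\}$. Then (a) holds in the original coordinates.

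By construction, $\dist(y,\K_j)\le b_0\varepsilon$. By \eqref{eq:diff}, we can write $y=y_0+\varepsilon(y_1-y_2)$ with $y_0,y_1,y_2\in\K_j$. Let $h_0,h_1,h_2$ be the corresponding densities, and set $h=h_0+\varepsilon(h_1-h_2)$ on $S$. This gives the first three properties in (b), and $\|h\|_\infty\le2/q_j$.

It remains to check that $d^2\le Cs^4\theta_j^{(m-1)/2}$, where $cs^2\le\theta_j\le1$. For $\delta^2=s^4s^{m-1}$ this is immediate. For $d_j$, the inequality $(p\theta)^{2/m}\le s^4\theta^{(m-1)/2}$ holds at $\theta=s^2$ and at $\theta=1$ by \eqref{eq:par}. Both sides are multiples of powers of $\theta$, so it holds on $[cs^2,1]$ up to a constant.\hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:upper}}\label{app:C}
Call a window \emph{quiet} if, in the working coordinates, the NE stays in $2\B$ and has path length at most $s/4$ during the window. All lists have at most $K\le\chi^3$ points.

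\subsection{Analysis of Algorithm \ref{alg:refine}}
Consider a quiet window in which some $o\in\mathcal L$ is within $r$ of every $x_t^*$. We show that some query of Refine satisfies $\|\hat z_t-z_t^*\|\le r/4$. The returned list then has a point within $r/4+s/4\le r/2$ of every $x_t^*$.

Suppose there is no such query. Since $\|\xi_i\|\le4$ and $\E|h(\tilde\eta)|\le3$, we have $\|x\|\le12$. All queries are therefore within $20$ of the NE, and Lemma \ref{lem:grad} gives
\begin{align}
\|g_t\|\le40\chi,\qquad 2v\le\langle g_t,\hat z_t-z_t^*\rangle\le A-1.\label{eq:range}
\end{align}
Call a step \emph{large} if the condition in the \textbf{if} statement holds, and \emph{small} otherwise.

{\it Step 1: one expert has total loss at most $12\lambda$.} Let $(x^*,y^*)$ denote the NE at the start of a step. Let $U$ be the path length from then to the start of the next step, so that $\sum U\le s/4$.

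Consider the expert $i$ with anchor $o$ that starts at the net point nearest to $y^*$. It keeps its net point until $y^*$ is more than $\delta$ away, and then switches to the nearest one. Each switch uses path length at least $\delta/2$, so there are at most $\lambda$ switches. Thus this is an admissible expert, and $\|\eta_i-y^*\|\le\delta$ in every step.

In a large step, \eqref{eq:norm} gives a round with
\[
\|\hat y_t-y_t^*\|>(G-20\kappa)/\chi\ge(C_1+4)d,
\]
and hence $\|y-y_t^*\|>4d$. If $\ell_i=1$, then $\|y-y^*\|\le3d$, and so $U>\delta$. Large steps therefore contribute at most $\lambda$ to the loss.

In a small step, \eqref{eq:range} gives $2v-40\chi U\le\phi(x^*,y^*)\le A-1+40\chi U$. We also have
\[
\phi(x^*,y^*)-\phi(\xi_i,y^*)=\langle\bar g^x,\xi_i-x^*\rangle,\qquad |\phi(\xi_i,y^*)-\phi(\xi_i,\eta_i)|\le\delta\|\bar g^y\|.
\]
Since $v\le1$, it follows that whenever $v_i>0$,
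\[
\sigma_i\langle\bar g^x,\xi_i-x^*\rangle\ge v+v_i-40\chi U.
\]
Now $\alpha\|\bar g^x\|^2\le v$, and $\alpha\chi\le rs/(\chi\delta^2)\le r$ by \eqref{eq:par}. The update therefore increases $\|\xi_i-x^*\|^2$ by at most $-2\alpha v_i+80rU$. In any step, the motion of $x^*$ adds at most $4rU$. Summing gives $2\sum\alpha v_i\le r^2+21rs\le22r^2$. Small steps thus contribute at most $11\lambda$.

{\it Step 2: every step has $\E\ell_i\ge cp/\Lambda$.} For a large step this follows from Lemma \ref{lem:geo}(a), because $\|\tilde\eta-y\|\le d$ implies $\|\eta_i-y\|\le2d$.

For a small step, put $\psi=\phi(x,\cdot)$ and $\Phi=\phi(\xi_i,\tilde\eta)$. For large $C_2$, Lemma \ref{lem:cert} and \eqref{eq:range} give
\begin{align}
\psi(y)+C_1\delta\|\bar g^y\|=\max_{B_0}\psi\le s^2/128\le v/4.\label{eq:deep}
\end{align}
The definitions also give
\begin{align}
v_i\le\dist(\Phi,[v,A])\le v_i+2\delta\|\bar g^y\|,\qquad |\Phi-\psi(\tilde\eta)|\le16G.\label{eq:compare}
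\end{align}
Write $h$ for $h(\tilde\eta)$. Since $\phi$ is affine, Lemma \ref{lem:geo}(b) yields
\begin{align*}
\psi(y)=\E[h\Phi]&\ge v\,\E h_+-A\,\E h_--\E\big[|h|\,(v_i+2\delta\|\bar g^y\|)\big]\\
&\ge\tfrac34v-\E[|h|v_i]-6\delta\|\bar g^y\|.
\end{align*}
As $C_1\ge6$, comparison with \eqref{eq:deep} shows that $\E[|h|v_i]\ge v/2$.

We next account for the truncation in $\ell_i$ by proving
\begin{align}
\E\min\{v_i,G\}\ge cv/\|h\|_\infty.\label{eq:clip}
\end{align}
Let $M=\max_S|\psi|$. If $M\le36G/c_0$, then \eqref{eq:compare} gives $v_i\le CG$ whenever $\tilde\eta\in S$. Since $h$ vanishes outside $S$, inequality \eqref{eq:clip} follows.

Suppose instead that $M>36G/c_0$. Since $y\in S$, inequality \eqref{eq:deep} gives $C_1\delta\|\bar g^y\|\le2M$, that is, $2\delta\|\bar g^y\|\le c_0M/2$. By Lemma \ref{lem:geo}(c) and \eqref{eq:compare}, with probability at least $c/\Lambda$ we have
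\[
v_i\ge c_0M-16G-A-c_0M/2\ge G.
\]
Because $G\ge\chi\delta\ge1/s$, the left side of \eqref{eq:clip} is then at least $cG/\Lambda\ge1$. As $v\le1\le\|h\|_\infty$, this proves \eqref{eq:clip} in the second case as well.

Combining \eqref{eq:clip} with the bound on $\|h\|_\infty$, we obtain
\[
\E\ell_i\ge c\,\frac{\lambda v^2}{r^2G^2}\cdot\frac{d^2}{\Lambda s^4}\ge\frac{c\lambda}{\chi^2s^2\Lambda}=\frac{cp}\Lambda.
\]

{\it Step 3: the contradiction.} All losses lie in $[0,1]$, since $\lambda\alpha G/r^2\le s/(\chi\delta^2)\le1$. Each step therefore multiplies the total weight by at most $1-\E\ell_i/2$. The number of experts is at most $|\mathcal L|(K|\mathcal N|)^{\lambda+1}\le e^{C\lambda\Lambda}$. Steps 1 and 2 now give
\[
e^{-12\lambda}\le\exp(C\lambda\Lambda-cKp/\Lambda).
\]
Thus $K\le C\lambda\Lambda^2/p=CN\Lambda^2$, which is false for large $C_3$.

\subsection{Analysis of Algorithm \ref{alg:select}}
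By induction on $r$, the final list of a quiet window has a point within $s$ of every $x_t^*$. Some anchor $o_{i_*}$ is therefore within $2s$ of every $z_t^*$. Let $e_t=\hat z_t-z_t^*$. All $\zeta_i$ lie in $3\B$, so $\|e_t\|\le5$, $\|g_t\|\le10\chi$ and $v_i\le61\chi$.

The weighted mean of the $v_i$ is at least $1$. Since $e^{-u}\le1-u+u^2$ for $u\ge0$, each round multiplies the total weight by at most $\exp(-(1-61\epsilon)\epsilon/\chi)$. There are at most $e^{C\Lambda}$ anchors, so
\begin{align}
\sum_tv_{i_*}\ge(1-61\epsilon)K'-C\chi\Lambda/\epsilon.\label{eq:sel1}
\end{align}

Let $I$ be the set of rounds with $v_{i_*}>0$. In these rounds, \eqref{eq:cut} gives $\langle g_t,\zeta_{i_*}-z_t^*\rangle\ge\|e_t\|^2-1+v_{i_*}$. The quantity $\|\zeta_{i_*}-z_t^*\|^2$ starts at most $4s^2$, and the motion of the NE adds at most $2s^2$ to it in total. Telescoping it yields
\begin{align}
\sum_{t\in I}\big(\|e_t\|^2-1+v_{i_*}\big)\le3N/\epsilon+50\epsilon K'.\label{eq:sel2}
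\end{align}
Combine \eqref{eq:sel1} and \eqref{eq:sel2}, and use $N\ge\chi$. For large $C_4$,
\[
\frac1{25}\sum_t\|e_t\|^2\le\sum_{t\in I}\|e_t\|^2+K'-|I|\le112\epsilon K'.
\]
The output of a quiet window is thus within $\sqrt{2800\epsilon}+s/4\le1/20$ of every NE in that window.

\subsection{Analysis of Algorithm \ref{alg:main}}
Fix an epoch. Let $z^*$ be the NE at its start, let $\Delta$ be the initial value of $\|\bar z-z^*\|$, and let $P'$ be the path length up to the start of the next epoch. By Lemma \ref{lem:grad}, the first radius satisfies $\Delta\le R\le2\chi\Delta$.

Suppose a stage begins with $\|\bar z-z^*\|\le R$ and $R\ge20P'$. In working coordinates the path length is at most $1/20$, so at most one fifth of the windows fail to be quiet. The quiet windows have outputs within $1/10$ of $z^*$. Hence the vote succeeds and returns a point within $3/10$ of $z^*$. The next stage therefore also begins with $\|\bar z-z^*\|\le R$.

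If $R\ge20P'$ in all stages, the final distance to $z^*$ is at most $2^{-\Lambda-2}\cdot2\chi\Delta\le\Delta/2$. Otherwise, consider the first stage with $R<20P'$. From then on, $\bar z$ moves by at most $2R$ in total, so the final distance is at most $60P'$. In either case, the error at the start of the next epoch is at most $\Delta/2+61P'$.

Iterate this inequality and add the drift during the current epoch. In the resulting bound at time $t$, the initial error has coefficient at most $2\beta^t$, and $V_i$ has coefficient at most $4\cdot61\beta^{t-i}$. This is \eqref{eq:upper}, and the regret bound follows from \eqref{eq:gap}.\hfill$\blacksquare$

\section{Proofs of Theorem \ref{thm:lower} and Corollary \ref{cor}}\label{app:D}
By scaling, take $\mu=R=1$. In this appendix, set $s=\chi^{\gamma_m-2}$, $\delta=s^{(m+3)/2}\le s^2$ and $\kappa_\pm=(\kappa\pm1)/2$. Then
\begin{align}
\chi^{-\gamma_m}=\frac1{\chi^2s}=\frac{s^{m+2}}{(\chi\delta)^2}=\frac{\delta^{m+1}}{s^2}.\label{eq:balance}
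\end{align}
Both $\chi s$ and $\chi\delta/s$ are positive powers of $\chi$. We first fix the answers to all queries. We then show that they are consistent with a trajectory attached to each point $\eta$ of the shell $\Sigma=\{1\le\|\eta\|\le1+s^2\}\subset\R^m$.

{\it Step 1: the answers.} Divide the rounds into blocks of length $\lceil\chi^2s^2\rceil$. In round $t$, choose a unit vector $u_t\in\R^n$ orthogonal to all $\hat x_i$ with $i\le t$ and all $u_i$ with $i<t$ from the same block. At the end of the block, choose a unit vector $u_*$ orthogonal to all of its $\hat x_i$ and $u_i$. This is possible because $n\ge\chi^2$.

Let $H_t=|\,\|\hat y_t\|-1|$. Call round $t$ \emph{far} if $\|\hat y_t\|\ge2+2\kappa_+/\kappa_-$, \emph{near} if $H_t\le2s^2$, and \emph{intermediate} otherwise. Report the value $0$ and the vector
\[
g_t=\begin{cases}\kappa_+\hat z_t,&\text{in far rounds},\\ (\kappa_+\hat x_t+G_tu_t,\ 2\kappa_+\hat y_t),&\text{otherwise},\end{cases}
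\]
where $G_t=\chi\delta/8$ in near rounds and $G_t=\chi H_t/8$ in intermediate rounds. All queries and plays are now fixed, independently of $\eta$.

{\it Step 2: the trajectories.} Fix $\eta\in\Sigma$ and a unit vector $\bar e\in\R^m$. Set $y_t^*=\eta+2\delta\bar e$ if $\|\hat y_t-\eta\|<\delta$, and $y_t^*=\eta$ otherwise. Write $e=\hat z_t-z_t^*=(a,b)$. Then $\|b\|\ge\delta$ in every round, and $\|b\|\ge H_t/2$ in intermediate rounds. Hence $G_t\le\chi\|b\|/4$ in every round that is not far.

For constants $C_5$ and $C_6\ge1$ chosen below, let
\[
\epsilon_t=\begin{cases}C_5/\chi,&\text{in intermediate rounds},\\ C_5s^2/(\chi\delta),&\text{in near rounds with }\|\hat y_t-\eta\|\le C_6s,\\ 0,&\text{otherwise}.\end{cases}
\]
Note that $\epsilon_t\le s$. With sums taken over the current block, define
\[
\sigma_t=\sum_{i\le t}\frac{\epsilon_i^2}{s^2},\qquad \xi_t=\sum_i\omega_i\,(1-|\sigma_t-\sigma_i|)_+\,u_i,\qquad x_t^*=\xi_t+\sqrt{4s^2-\|\xi_t\|^2}\,u_*,
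\]
where the numbers $\omega_i\in[-\epsilon_i,\epsilon_i]$ are chosen in Step 3.

The indices $i$ for which $\sigma_i$ lies in a given interval of length $l$ satisfy $\sum\epsilon_i^2\le(l+1)s^2$. Thus $\|\xi_t\|^2\le3s^2$, and $\|\xi_t-\xi_{t-1}\|\le2s(\sigma_t-\sigma_{t-1})$ within a block. The map $\xi_t\mapsto x_t^*$ is $2$-Lipschitz on this range. Therefore
\begin{align}
\|x_t^*\|=2s,\qquad \|a\|\ge s,\qquad \|z_t^*\|<2,\qquad \|x_t^*-x_{t-1}^*\|\le4\epsilon_t^2/s,\label{eq:traj}
\end{align}
where the last bound holds within a block.

{\it Step 3: consistency.} Put $\Delta=g_t-\kappa_+e$ and $w=\Delta-\langle\Delta,e\rangle e/\|e\|^2$. By Lemma \ref{lem:real}, it suffices to show that
\begin{align}
|\langle\Delta,e\rangle|\le\kappa_-\|e\|^2,\qquad \|w^x\|\le\chi\|b\|/2,\qquad \|w^y\|\le\chi\|a\|/2.\label{eq:cons}
\end{align}
In a far round, $\Delta=\kappa_+z_t^*$. Then $\|w\|\le\|\Delta\|\le2\kappa_+\le\kappa_-\|b\|$, and \eqref{eq:cons} follows because $\chi s$ is large.

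In any other round, $\Delta=(\kappa_+x_t^*+G_tu_t,\ \kappa_+(\hat y_t+y_t^*))$. Since $\langle u_t,a\rangle=-\omega_t$,
\[
\langle\Delta,e\rangle=Q_t-G_t\omega_t,\qquad Q_t\triangleq\kappa_+\big(\langle x_t^*,a\rangle+\|\hat y_t\|^2-\|y_t^*\|^2\big).
\]
Here $\langle x_t^*,a\rangle=\langle x_t^*,\hat x_t\rangle-4s^2$ depends only on the $\omega_i$ with $i<t$. We can therefore define $\omega_t$ recursively as the point of $[-\epsilon_t,\epsilon_t]$ nearest to $Q_t/G_t$.

Since $\|\hat y_t\|$ is bounded and $2\kappa_+s\|a\|\le\kappa_-\|a\|^2+Cs^2$, there is a constant $C_7$, independent of $C_5$ and $C_6$, such that
\[
|Q_t|\le\min\{2\kappa_+s\|a\|,\ \kappa_-\|a\|^2\}+C_7(H_t+s^2).
\]
Take $C_5=24C_7$ and $C_6^2\ge3C_7/\kappa_-$. If $\epsilon_t>0$, then $G_t\epsilon_t\ge C_7(H_t+s^2)$, so $|Q_t-G_t\omega_t|$ is at most the minimum above. If $\epsilon_t=0$, the round is near and $\|b\|>C_6s$, so the last term is at most $3C_7s^2\le\kappa_-\|b\|^2$.

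In both cases $|\langle\Delta,e\rangle|\le\kappa_-\|e\|^2$. Since $\|a\|\ge s$, we also have $|\langle\Delta,e\rangle|\le Cs\|a\|$, and thus $\|w-\Delta\|\le Cs$. Consequently
\[
\|w^x\|\le G_t+Cs\le\chi\|b\|/2,\qquad \|w^y\|\le C\le\chi\|a\|/2,
\]
because $\chi\delta/s$ and $\chi s$ are large. This proves \eqref{eq:cons}.

{\it Step 4: averaging.} Let $\eta$ be uniform on $\Sigma$. For any $y\in\R^m$,
\[
\Pr\{\|\eta-y\|<\delta\}\le C\delta^m/s^2,\qquad \Pr\{\|\eta-y\|\le C_6s\}\le Cs^{m-1}.
\]
Each round with $y_t^*\ne\eta$ adds at most $4\delta$ to the path length, and each change of block adds at most $4s$. By \eqref{eq:traj} and \eqref{eq:balance}, the path length $P(\eta)$ satisfies
\[
\E P(\eta)\le CT\Big(\frac{\delta^{m+1}}{s^2}+\frac1{\chi^2s}+\frac{s^{m+2}}{(\chi\delta)^2}\Big)\le CT\chi^{-\gamma_m}.
\]
Choose $\eta$ with $P(\eta)+P(-\eta)\le2\E P$. The plays are the same for $\eta$ and $-\eta$, and $\|y_t-\eta\|+\|y_t+\eta\|\ge2$. For one of the two signs, the total error is therefore at least $T(1-2\delta)\ge T/2$.\hfill$\blacksquare$

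{\it Proof of Corollary \ref{cor}:} Let $a_i\ge0$ be the gap in round $i$. Then
\[
\sum_{t=1}^T\Reg_t=\frac1{1-\rho}\sum_{i=1}^T(1-\rho^{T-i+1})a_i.
\]
For Algorithm \ref{alg:main}, inequalities \eqref{eq:gap} and \eqref{eq:upper} give $\sum_ia_i\le LD\sum_iE_i\le CLD\tau P$. This is the upper bound.

For the lower bound, center the balls at the origin. Apply Theorem \ref{thm:lower} with $R=D/4$ and horizon $T_0=\lfloor c\chi^{\gamma_m}P/D\rfloor$, and keep the payoff fixed afterwards. For small $c$, the path length is at most $P$. By \eqref{eq:gap} and the Cauchy--Schwarz inequality, $\sum_{i\le T_0}a_i\ge\mu R^2T_0/8$. Finally, $1-\rho^{T-i+1}\ge1-1/e$ for $i\le T_0$, which gives the claim.\hfill$\blacksquare$

\begin{thebibliography}{99}
\bibitem{roy} A. Roy, Y. Chen, K. Balasubramanian, and P. Mohapatra, ``Online and bandit algorithms for nonstationary stochastic saddle-point optimization,'' arXiv:1912.01698, 2019.
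\bibitem{zhang} M. Zhang, P. Zhao, H. Luo, and Z.-H. Zhou, ``No-regret learning in time-varying zero-sum games,'' in \emph{Proc. ICML}, 2022.
\bibitem{vyas} A. Vyas and B. Bullins, ``Online min-max optimization: From individual regrets to cumulative saddle points,'' arXiv:2602.10565, 2026.
\bibitem{lzy} Y. Liu, W. Zhao, and G. Yin, ``Forgetting-factor regrets for online convex optimization,'' \emph{IEEE Trans. Autom. Control}, vol.~69, no.~8, 2024.
\bibitem{source} Y. Liu, Z. Yan, W. Mei, and W. Zhao, ``Forgetting-factor regret for online zero-sum games,'' arXiv:2607.07078, 2026.
\bibitem{zamani} M. Zamani, H. Abbaszadehpeivasti, and E. de Klerk, ``Convergence rate analysis of the gradient descent-ascent method for convex-concave saddle-point problems,'' arXiv:2209.01272, 2022.
\bibitem{hadiji} H. Hadiji, S. Sachs, and C. Guzm\'an, ``Tracking solutions of time-varying variational inequalities,'' arXiv:2406.14059, 2024.
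\bibitem{mokhtari} A. Mokhtari, A. Ozdaglar, and S. Pattathil, ``A unified analysis of extra-gradient and optimistic gradient methods for saddle point problems: Proximal point approach,'' in \emph{Proc. AISTATS}, 2020.
\bibitem{madden} L. Madden, S. Becker, and E. Dall'Anese, ``Bounds for the tracking error of first-order online optimization methods,'' arXiv:2003.02400, 2020.
\bibitem{guille} C. Guille-Escuret, A. Ibrahim, B. Goujaud, and I. Mitliagkas, ``Gradient descent is optimal under lower restricted secant inequality and upper error bound,'' in \emph{Proc. NeurIPS}, 2022.
\bibitem{gupta} A. Gupta, G. Guruganesh, H. Lin, V. Mirrokni, R. Paes Leme, and D. P. Woodruff, ``Optimal and efficient online inverse optimization,'' arXiv:2610.08735, 2026.
\bibitem{gladin} E. Gladin, A. Sadiev, A. Gasnikov, P. Dvurechensky, A. Beznosikov, and M. Alkousa, ``Solving smooth min-min and min-max problems by mixed oracle algorithms,'' in \emph{Proc. MOTOR}, 2021.
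\bibitem{ny} A. S. Nemirovsky and D. B. Yudin, \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{nor} A. Nemirovski, S. Onn, and U. G. Rothblum, ``Accuracy certificates for computational problems with convex structure,'' \emph{Math. Oper. Res.}, vol.~35, no.~1, 2010.
\bibitem{lw} N. Littlestone and M. K. Warmuth, ``The weighted majority algorithm,'' \emph{Inf. Comput.}, vol.~108, no.~2, 1994.
\bibitem{zink} M. Zinkevich, ``Online convex programming and generalized infinitesimal gradient ascent,'' in \emph{Proc. ICML}, 2003.
\bibitem{km} G. Koshevoy and K. Mosler, ``Zonoid trimming for multivariate distributions,'' \emph{Ann. Statist.}, vol.~25, no.~5, 1997.
\bibitem{dudley} R. M. Dudley, ``Metric entropy of some classes of sets with differentiable boundaries,'' \emph{J. Approx. Theory}, vol.~10, 1974.
\bibitem{dv} J. Dunagan and S. Vempala, ``Optimal outlier removal in high-dimensional spaces,'' \emph{J. Comput. Syst. Sci.}, vol.~68, no.~2, 2004.
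\bibitem{grunbaum} B. Gr\"unbaum, ``Partitions of mass-distributions and of convex bodies by hyperplanes,'' \emph{Pacific J. Math.}, vol.~10, 1960.
\bibitem{john} F. John, ``Extremum problems with inequalities as subsidiary conditions,'' in \emph{Studies and Essays Presented to R. Courant}, 1948.
\end{thebibliography}
\end{document}
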